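# Generalization Limits of Functional Gradient Boosting for Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ResFGB (Nitanda & Suzuki, 2018) grows a residual network by boosting the features instead of the predictor. Under a weak learning condition, its norm-based guarantee gives test error $O(1/\log n)$, whereas ordinary boosting converges polynomially. We prove that the algorithm can be this slow. With one fixed shallow embedding that separates the data with margin $\theta$, ResFGB can need $\exp(\Omega(1/(\theta\varepsilon)))$ examples to reach error $\varepsilon$, whatever the learning rates and stopping time. The rate remains logarithmic on inputs of bounded norm. If the training losses stay bounded, the guarantee improves from $(\log n)^{-3}$ to $\tilde O(n^{-\kappa/(\kappa+2L)})$, where $\kappa$ is the edge relative to the loss and $L$ is the Lipschitz constant of the embeddings. This exponent is exact. We also give an instance on which lowering the learning rate turns a polynomial rate into a logarithmic one.

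## 1 Introduction

Boosting turns weak learners into a strong learner using polynomially many examples. Several methods carry this idea over to residual networks by treating each block as a weak learner. Among them, ResFGB (Nitanda & Suzuki, 2018) takes functional gradient steps in the space of feature maps, so each block acts on the output of the earlier ones.

This composition has a price in the analysis. The generalization bound for ResFGB has the form $e^{O(R)}/\sqrt n+1/R$, where $R$ measures the total size of the blocks. If the training losses stay bounded, the second term improves to $1/R^3$. Optimizing over $R$ gives only $1/\log n$ and $(\log n)^{-3}$. Since the exponential factor comes from a worst-case capacity estimate, one might expect the networks actually produced to do much better.

In this paper, we determine how far both rates can be improved. The first is essentially optimal. The second can be replaced by a power of $n$, whose exponent we find. In the table, $\theta$ and $\kappa$ are the edges of the weak learner relative to the gradient norm and to the loss, and $L$ is its Lipschitz constant.

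| Setting | Previous bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Initial loss $\le1$, input norm $O(\log n)$ | $1/\log n$ | $L/(\theta\log n)$ | $L/(\theta\log n)$ |
| Bounded inputs | $1/\log n$ | $(\log n)^{-1-7\theta/8}$ | $(\log n)^{-1-27\sqrt\theta}$ |
| Bounded inputs and losses | $(\log n)^{-3}$ | $\tilde O(n^{-\kappa/(\kappa+2L)})$ | $n^{-\kappa/(\kappa+2L)-\varepsilon}$, any $\varepsilon>0$ |

The lower bounds concern the iterates themselves and hold at all times simultaneously. The labels are noiseless, the embeddings separate them with a margin, and the weak learner optimizes exactly. In the first row it has only one embedding to choose from. Ordinary gradient boosting with the same embeddings has a polynomial rate on all these instances.

**Related work.** Huang et al. (2018) proved margin bounds for another layer-wise method. Nitanda & Suzuki (2020) improved the dependence on depth under a margin assumption, using a new algorithm. Our results show that a margin does not rescue the original one. Polynomial rates are known for variants that use fresh data at every layer (Nitanda & Suzuki, 2018; Suggala et al., 2020; Zozoulenko et al., 2025). Haimovich et al. (2026) obtained a polynomial rate with sample reuse for a related method by counting parameters, and we use their covering argument in Corollary 1. We know of no published lower bound on the test error of ResFGB.

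Capacity bounds for residual networks are typically exponential in the weight norms (Marion, 2023), and exponential dependence on depth is necessary for some norm-bounded classes (Neyshabur et al., 2015). Such results do not show that an algorithm reaches a bad member of the class. For AdaBoost, the loss relative to the optimal rate is only logarithmic (Høgsgaard et al., 2023; Høgsgaard, 2026). From the first of these papers we borrow the idea of accumulating errors on unsampled points. The use of a tiny sample-dependent perturbation to cause a large drift appears in Amir et al. (2021) for convex optimization.

## 2 Preliminary

This section fixes the algorithm and the assumptions. Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive constants, universal unless stated otherwise.

**Problem setting.** The sample $(x_i,y_i)_{i=1}^n$ is drawn independently from a distribution $\nu$ on $\mathbb R^d\times\{\pm1\}$ and has empirical measure $\nu_n$. Let $\ell(m)=\log(1+e^{-m})$ and $g(m)=-\ell'(m)=1/(1+e^m)$. For a predictor $f$, set
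$$\operatorname{err}(f)=\nu[Yf(X)\le0],\qquad \mathcal L(f)=\mathbb E_{\nu_n}\ell(Yf(X)),\qquad G(f)=\mathbb E_{\nu_n}g(Yf(X)).$$
Thus $G$ is the empirical $L_1$ norm of the functional gradient. Since $g=1-e^{-\ell}$, we have $G<\mathcal L$.

**Functional gradient method.** Fix a unit vector $w$, called the head, and a class $\mathcal F$ of embeddings $\iota:\mathbb R^d\to\mathbb R^D$. Start from $\phi_0=\mathrm{id}$ and write $f_t=w^\top\phi_t$, $\mathcal L_t=\mathcal L(f_t)$ and $G_t=G(f_t)$. Define
$$a_t(\iota)=\frac1n\sum_{i=1}^n y_i\,g(y_if_t(x_i))\,\iota(\phi_t(x_i)).$$
ResFGB chooses $\iota_t\in\mathcal F$ and $\eta_t\in(0,1]$, puts $a_t=a_t(\iota_t)$, and updates
$$\phi_{t+1}=\phi_t+\eta_t\langle a_t,\iota_t\circ\phi_t\rangle\,w.$$

This is Algorithm 1 of Nitanda & Suzuki (2018) for two classes with $T_0=0$. Their head matrix is taken to have orthogonal columns of equal length with difference $w$, and their selection criterion is then $\|a_t(\iota)\|^2$. We call a run *greedy* if $\iota_t$ always maximizes this criterion. Ties and learning rates may be chosen arbitrarily, even depending on the data.

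Their theory assumes that the head stays away from zero, which requires freezing it eventually. Indeed, a head refitted with ridge parameter $\lambda$ satisfies $\lambda\|w\|^2=\mathbb E_{\nu_n}[Yf\,g(Yf)]\le G\log(1/G)$.

Let $\mathcal H=\{\langle b,\iota\rangle:\|b\|\le1,\ \iota\in\mathcal F\}$.

**Assumption 1.** Inputs have norm at most $\Lambda$, where $\Lambda\ge1$. Every $\iota\in\mathcal F$ satisfies $\|\iota(z)\|\le1$ and $\|\iota(z+sw)-\iota(z)\|\le L|s|$. On any $m$ points of norm at most $\varrho$, where $\varrho\ge1$, the empirical Rademacher complexity of $\mathcal H$ is at most $V\varrho/\sqrt m$.

This covers the bounded shallow embeddings $B\sigma(B'z)$ of the original analysis. Suppose that $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, the column norms of $B$ sum to at most $\Lambda''$, and the rows of $B'$ have $\ell_1$ norm at most $\Lambda'$. By the contraction inequality, we may take $V=2\Lambda'\Lambda''$.

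**Assumption 2.** For every $t$, $\|a_t\|\ge\theta G_t$.

This is their weak learning condition with $\gamma=\theta^2$ and $(\epsilon,p,q)=(0,1,2)$. Our examples satisfy a stronger condition.

**Definition 1.** An instance $(\nu,\mathcal F)$ has *margin* $\theta$ if some $h\in\mathcal H$ satisfies $y\,h(x+sw)\ge\theta$ for all $(x,y)$ in the support of $\nu$ and all $s\in\mathbb R$.

On such an instance, every greedy run on every sample satisfies Assumption 2.

## 3 Basic Property of Path Length

Optimization and generalization are both governed by the step lengths $r_t=\eta_t\|a_t\|\le\eta_t$ and the *path length* $R_t=\sum_{u<t}r_u$.

**Proposition 1.** If the embeddings have norm at most 1, then
$$\mathcal L_{t+1}\le\mathcal L_t-\bigl(1-\min\{1/8,\,2\mathcal L_t\}\bigr)\,r_t\|a_t\|.$$
In particular, $\sum_t r_t^2\le\sum_t r_t\|a_t\|\le\frac87\mathcal L_0$.

The next bound does not depend on the number of layers. The constant $2L$ in its exponent determines the sharp rate.

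**Proposition 2.** Let Assumption 1 hold and fix $R\ge1$. Consider all $f=w^\top\phi$, where $\phi$ is a finite composition of maps $z\mapsto z+r_th_t(z)w$ with $h_t\in\mathcal H$, $r_t\ge0$ and $\sum_t r_t\le R$. With probability at least $1-1/n$, all of them satisfy
$$\operatorname{err}(f)\le C\,G(f)+\frac{e^{2LR}}{n}\operatorname{poly}(L,V,\Lambda,R,\log n).$$

## 4 Description of Hard Instances

Our distributions are built from finitely many points, called *atoms*. We draw an atom $\bar x$ and a fair sign $y$, and output $(y\bar x,y)$. All embeddings are odd, so $\phi_t$ is odd and we may compute as if every label were $+1$.

The head is the first basis vector. The first coordinate of an atom is therefore its score, and the other coordinates never move. The *weight* of an atom is its empirical mass times $g(\text{score})$.

**Hard set.** Each instance has $N=n^3$ equally likely *hard* atoms of total mass $\epsilon$, all starting at the same negative score. Call those in the sample *seen*. With probability at least $1-1/(2n)$, none is drawn twice. The unseen ones have mass at least $\epsilon/2$, so it suffices to keep their scores negative forever.

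A small component of the embedding distinguishes the hard atoms. Gradient steps therefore raise the seen ones slightly above the rest. A residual block can multiply this difference by $1+Lr_t$, so a path length of order $(\log n)/L$ separates the two groups. The algorithm can then correct the seen atoms alone.

**Drivers.** Until the groups separate, other atoms must supply a gradient of size about $\epsilon$ or more. We call them *drivers* and use three kinds.

1. An atom at score $-\Delta$ keeps a nearly constant weight over a long path. It can have mass $1/\Delta$ at constant cost in loss.
2. Bounded inputs contain no such atom, so we make the algorithm create one. Drivers are corrected one at a time. Each correction lowers the scores of the remaining drivers and passes almost all of the loss on to them.
3. A correctly classified atom keeps the losses bounded, but its weight decays exponentially along the path. This gives a polynomial lower bound.

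## 5 Convergence Analysis

We state the upper bounds first and then the three lower bounds. The proofs are in the Appendix.

**Upper bounds.** Let $\hat f_R$ be an iterate with the smallest $G_t$ among those with $R_t\le R$.

**Theorem 1.** Let Assumption 1 hold with $L>0$, and use a constant learning rate. For large $n$, each of the following holds with probability at least $1-1/n$.

(a) If Assumption 2 holds and $R=(\log n)/(4L)$, then
$$\operatorname{err}(\hat f_R)\le\frac{CL\mathcal L_0}{\theta\log n}+\frac{\operatorname{poly}(L,1/L,V,\Lambda,\log n)}{\sqrt n}.$$

(b) If in addition $L,V,\Lambda,\theta$ are fixed, then $\operatorname{err}(\hat f_R)=O((\log n)^{-1-7\theta/8})$.

(c) If $\|a_t\|\ge\kappa\mathcal L_t$ for all $t$ and $R=(\log n)/(\kappa+2L)$, then for fixed $L,V,\Lambda,\kappa$,
$$\operatorname{err}(\hat f_R)=\tilde O\bigl(n^{-\kappa/(\kappa+2L)}\bigr).$$

**Remark.** (i) Theorem 2 of Nitanda & Suzuki (2018) assumes Assumption 2 and a bound $M$ on every training loss. Since $g=1-e^{-\ell}$, these imply the hypothesis of (c) with $\kappa=\theta(1-e^{-M})/M$.

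(ii) Ordinary boosting evaluates embeddings at $x$ instead of $\phi_t(x)$. It is the case $L=0$, with features $(f_t(x),x)$. Apply Proposition 2 and inequality (1) of the Appendix with $R$ a small power of $n$. This shows that, under margin $\theta$, it needs only $\operatorname{poly}(1/\theta,1/\varepsilon,V,\Lambda)$ examples to reach error $\varepsilon$.

**A single embedding.** The corresponding statement for ResFGB is false.

**Theorem 2.** Let $0<\theta\le L\le1$, $\theta\le1/25$ and $n\ge C$. There is an instance in $\mathbb R^5$ with margin $\theta$ whose class consists of one embedding $B\sigma(B'z)$, where $\sigma$ clips to $[-1,1]$. It has $\Lambda''\le23\theta$ and $\Lambda'\le4L/\theta$. It satisfies Assumption 1 with Lipschitz constant $L$, $V\le C$ and $\Lambda\le C(1+(\theta/L)\log n)$.

With probability at least $1-1/n$, we have $\mathcal L_0\le1$, and every run satisfies
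$$\inf_{t\ge0}\operatorname{err}(f_t)\ge c\min\Bigl\{1,\frac{L}{\theta\log n}\Bigr\}.$$

This matches the leading term of Theorem 1(a) in $n$, $L$ and $\theta$. The embedding belongs to the class in Corollary 1 of Nitanda & Suzuki (2018). Their bound gives $O(1/\log n)$ on this instance, because the input norm multiplies only terms containing the factor $n^{-1/2}$. Hence that rate cannot be improved.

For small $\varepsilon$, the worst-case sample complexity is $\exp(\Omega(L/(\theta\varepsilon)))$. Even on inputs of norm $O(1)$, the error can stay constant until $n=\exp(\Omega(L/\theta))$.

**Bounded inputs.** Fixing all constants, including the input norm, changes the exponent of $\log n$ only slightly.

**Theorem 3.** Let $0<\theta\le1/700$. There are $c,\Lambda$ depending only on $\theta$ with the following property. For every large $n$, some instance in $\mathbb R^2$ has margin $\theta$ and satisfies Assumption 1 with $L=1$ and $V\le C$. With probability at least $1-1/n$, every greedy run on it satisfies
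$$\inf_{t\ge0}\operatorname{err}(f_t)\ge c\,(\log n)^{-1-27\sqrt\theta}.$$

The original bound suggests that small learning rates help generalization. A variant of this instance shows that they can be very harmful, even with the best stopping time.

**Corollary 1.** There are instances with the parameters of Theorem 3 and $|\mathcal F|\le n^4$ on which both statements below hold with probability at least $1-2/n$.

(i) Every greedy run with all $\eta_t\le1/n$ satisfies the lower bound of Theorem 3.

(ii) In every greedy run with $\eta_t=1$, the iterate minimizing $G_t$ over $t<\lceil n^{2/5}\rceil$ has error $O(n^{-1/5})$.

**Bounded losses.** The exponent in Theorem 1(c) is optimal for all $\kappa\in(0,1)$ and $L>0$.

**Theorem 4.** Let $0<\kappa<\kappa'<1$ and $L>0$. There are $c,\Lambda$ depending only on these numbers with the following property. For every large $n$, some instance in $\mathbb R^2$ has margin $\kappa$ and satisfies Assumption 1 with $V\le C$. With probability at least $1-1/n$, every greedy run on it has all training losses at most $\ell(-1)$, satisfies $\|a_t\|\ge\kappa\mathcal L_t$ for all $t$, and has
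$$\inf_{t\ge0}\operatorname{err}(f_t)\ge c\,n^{-\kappa'/(\kappa'+2L)}.$$

## 6 Conclusion

Weak learnability and norm constraints give ResFGB only a logarithmic rate, because residual blocks can amplify a negligible amount of memorization. Bounded losses restore a polynomial rate, with exact exponent $\kappa/(\kappa+2L)$.

Our lower bounds are worst-case statements. The instances depend on $n$, and the width or size of the embedding class grows with $n$ while $L$ and $V$ stay fixed. We have not treated refitted heads. We also leave open whether the correction to the exponent for bounded inputs is of order $\theta$ or $\sqrt\theta$.

# Appendix

## A Auxiliary Lemmas

We use three standard facts. All covers are in the supremum norm. The first fact is the relative margin bound (Anthony & Bartlett, 1999, Chapter 13).

**Lemma A.** Suppose a class of real functions has a $1/2$-cover of size at most $\mathcal N$ on every list of $2n$ inputs. With probability at least $1-1/n$, every member satisfies
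$$\operatorname{err}(f)\le2\nu_n[Yf(X)<3]+C\log(2n\mathcal N)/n.$$

By Markov's inequality, the first term is at most $2(1+e^3)G(f)$.

**Lemma B.** Suppose a class of functions into $[-R,R]$ has empirical Rademacher complexity at most $K/\sqrt m$ on every list of $m$ points, for every $m$. For $\delta\le R$, it has on any $m$ points a $\delta$-cover with values in $[-R,R]$ and log-cardinality at most $C(1+K^2/\delta^2)\log^2(CmR/\delta)$.

Indeed, a set shattered at scale $\alpha$ has Rademacher complexity at least $\alpha$. The fat-shattering dimension is therefore at most $K^2/\alpha^2$, and the bound of Alon et al. (1997) applies (Anthony & Bartlett, 1999, Theorem 12.8).

**Lemma C.** If $|h_0(z)|+\sum_l|h_{l+1}(z)-h_l(z)|\le K$ for all $z$, then $\{\pm h_l\}_l$ has Rademacher complexity at most $CK/\sqrt m$ on any $m$ points.

To see this, write $(h_l)$ as a difference of two pointwise nondecreasing sequences bounded by $K$. Each has nested subgraphs and hence pseudo-dimension at most one. Dudley's entropy bound gives the claim (van der Vaart & Wellner, 1996).

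## B Proofs

### B.1 Proofs of Section 3

**Proof of Proposition 1.** Each score changes by at most $r_t\le\|a_t\|\le1$. The first-order change in $\mathcal L$ is $-r_t\|a_t\|$. We have $\ell''\le1/4$, and $\ell''(m+u)\le g(m+u)\le e\,\ell(m)$ for $|u|\le1$. The Taylor remainder is thus at most $r_t^2\min\{1/8,e\mathcal L_t/2\}$. This proves the inequality, and summing it proves the rest. ∎

**Proof of Proposition 2.** Fix $2n$ inputs. We construct a cover by Picard iteration.

*Discretization.* Pad a network with a zero block so that its length is exactly $R$. For $p\in[R_t,R_{t+1})$, put $h_{(p)}=h_t$ and $\pi(p)=R_t$, and set $\pi(R)=R$. The interpolated displacement of an input $x$ is the 1-Lipschitz function
$$s_x(q)=\int_0^q h_{(p)}\bigl(x+s_x(\pi(p))w\bigr)\,dp,$$
and $f(x)=w^\top x+s_x(R)$.

Let $J=\lceil4R(1+2LR)e^{LR}\rceil$ and $\delta=R/J$. For $0\le i<J$, let $\bar h_i\in\operatorname{conv}\mathcal H$ be the average of $h_{(p)}$ over $[i\delta,(i+1)\delta]$, and let $\pi_i=\lfloor\pi(i\delta)/\delta\rfloor\le i$. For an array $U=(U_{x,j})_{0\le j\le J}$ with entries in $[-R,R]$, define
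$$(\Phi U)_{x,j}=\delta\sum_{i<j}\bar h_i(x+U_{x,\pi_i}w).$$
On the $i$-th cell, $0\le\pi(p)-\pi_i\delta\le\pi((i+1)\delta)-\pi(i\delta)+\delta$. Integrating over all cells gives at most $2R\delta$. Hence the array $U^*_{x,j}=s_x(j\delta)$ satisfies $\|U^*-\Phi U^*\|_\infty\le2LR\delta$.

*One iteration.* Fix $U$ and $(\pi_i)$, and let the $\bar h_i$ range over $\operatorname{conv}\mathcal H$. View the arrays $\Phi U$ as functions of $(x,j)$. Applying Assumption 1 to each summand bounds their Rademacher complexity on any $m$ pairs by $RV(\Lambda+R)/\sqrt m$. By Lemma B, they have a $\delta$-cover of log-cardinality $e^{2LR}\operatorname{poly}(L,V,\Lambda,R,\log n)$. Fix one such cover for every $U$ and $(\pi_i)$.

*Iterating.* Given a network, set $U^0=0$. Choose $U^{k+1}$ within $\delta$ of $\Phi U^k$ from the cover belonging to $U^k$ and $(\pi_i)$. Let $E_j^k=\max_{x,\,i\le j}|U^k_{x,i}-U^*_{x,i}|$ and $\delta'=(1+2LR)\delta$. Then
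$$E_j^0\le R,\qquad E_j^{k+1}\le\delta'+L\delta\sum_{i<j}E_i^k.$$
Comparing sums with integrals gives, by induction,
$$E_j^k\le\delta'e^{Lj\delta}+R(Lj\delta)^k/k!.$$
For $k=\lceil e^2LR+\log(4R)\rceil$, both terms are at most $1/4$.

There are at most $4^J$ nondecreasing sequences $(\pi_i)$, followed by $k$ choices from covers. We have therefore constructed a $1/2$-cover of all the predictors with log-cardinality $e^{2LR}\operatorname{poly}(L,V,\Lambda,R,\log n)$. Lemma A completes the proof. ∎

### B.2 Upper bounds

**Proof of Theorem 1.** In (c), Assumption 2 holds with $\theta=\kappa$. In every case, Proposition 1 then gives $\sum_tG_t^2<\infty$. Since $G_t\ge g(\Lambda+R_t)$, it follows that $R_t\to\infty$.

Let $t^*$ be the last index with $R_t\le R$, so that $R_{t^*+1}>R$. For $R_u<R$, summing Proposition 1 from $u$ to $t^*$ gives
$$G(\hat f_R)\le\frac{8\mathcal L_u}{7\theta(R-R_u)}.\tag{1}$$

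(a) Take $u=0$ in (1) and apply Proposition 2.

(b) Each loss at time $t$ is at most $1+\Lambda+R_t$, and $g\ge\ell/(1+\ell)$. Thus $G_t\ge\mathcal L_t/(2+\Lambda+R_t)$, and
$$\mathcal L_u\le\mathcal L_0\exp\Bigl(-\frac{7\theta}8\sum_{t<u}\frac{r_t}{2+\Lambda+R_t}\Bigr)\le\mathcal L_0\Bigl(1+\frac{R_u}{2+\Lambda}\Bigr)^{-7\theta/8}.$$
Use (1) with $R_u\in[R/2-1,R/2]$, and apply Proposition 2.

(c) Proposition 1 gives $\log\mathcal L_{t+1}\le\log\mathcal L_t-\kappa r_t+2\kappa r_t\mathcal L_t$ and $\sum_t\kappa r_t\mathcal L_t\le\frac87\mathcal L_0$. Hence
$$G(\hat f_R)\le\mathcal L_{t^*}\le\mathcal L_0e^{3\mathcal L_0}e^{-\kappa(R-1)}.$$
Here $\mathcal L_0\le1+\Lambda$. Our choice of $R$ makes $e^{-\kappa R}=e^{2LR}/n=n^{-\kappa/(\kappa+2L)}$, so Proposition 2 gives the claim. ∎

### B.3 A single embedding

**Proof of Theorem 2.** Set
$$\omega=\frac L{2\theta}\ge\frac12,\qquad\Delta=C_0\Bigl(1+\frac\theta L\log n\Bigr),\qquad\epsilon=\frac1{10\Delta},$$
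where the universal constant $C_0\ge11$ is chosen at the end.

*The instance.* Write $z=(s,o,p,\xi,u)$ and $\sigma_j=\sigma(\xi-(1+j/N)u)$. Define
$$\iota(z)=2\theta\Bigl(\sigma(p),\ \sigma(u)-\sigma(p),\ 3\sigma\bigl(\tfrac\omega3(s+o)\bigr)-3\sigma(p),\ \Bigl(\tfrac{\sigma_{i-1}-2\sigma_i+\sigma_{i+1}}N\Bigr)_{i=1}^N\Bigr).$$
This map is odd and $L$-Lipschitz in $s$. Its column norms sum to at most $2\theta(\sqrt{11}+1+3+4)\le23\theta\le1$. Its rows have $\ell_1$ norm at most $4L/\theta$.

For $u=1$ and $\xi\in[0,1]$, we have $\sigma_j=-1+(\xi-j/N)_+$. Let $\zeta(s)=3\sigma(\omega(s+5)/3)$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. The atoms are as follows.

| Atom | Initial point | Mass | $\iota/(2\theta)$ at score $s$ |
|---|---|---|---|
| Bulk | $(0,6,1,0,1)$ | $1-2\epsilon$ | $(1,0,0,0)$ for $s\ge0$ |
| Driver | $(-\Delta,\Delta+6,0,0,1)$ | $\epsilon$ | $(0,1,3,0)$ for $s\ge-\Delta$ |
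| Hard atom $i$ | $(-5-2/\omega,5,0,i/N,1)$ | $\epsilon/N$ | $(0,1,\zeta(s),N^{-2}\mathbf e_i)$ |

All inputs have norm at most $2\Delta$. Half the sum of the first two coordinates of $\iota$ certifies margin $\theta$.

With probability at least $1-1/n$, no hard atom is repeated, and the empirical masses of the driver and the hard set lie in $[0.999\epsilon,1.001\epsilon]$. This follows from Chernoff's bound, since $\epsilon\ge c/\log n$. We work on this event, where $\mathcal L_0\le\log2+1.001\epsilon(\Delta+11)\le1$.

*The dynamics.* The bulk score only increases, and the bulk embedding is orthogonal to the others. By symmetry, the seen hard atoms share a score $s_t$ and the unseen ones share a score $v_t$. Let $m_t$ be the driver's score, $P_t$ its weight, and $H_t$ the total hard weight. Put $\zeta_t=\zeta(s_t)$, $A_t=3P_t+\zeta_tH_t$ and $\tau_t=4\theta^2\eta_t$. While $m_t\ge-\Delta$,
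$$\begin{aligned}
m_{t+1}-m_t&=\tau_t(P_t+H_t+3A_t),\\
s_{t+1}-s_t&=\tau_t\bigl(P_t+H_t+\zeta_tA_t+n^{-13}g(s_t)\bigr),\\
v_{t+1}-v_t&=\tau_t\bigl(P_t+H_t+\zeta(v_t)A_t\bigr).
\end{aligned}\tag{2}$$
If $m_t\le-5$, then $P_t\ge0.99\epsilon$, so the first increment is at least $\tau_t(10P_t-8H_t)>0$. Scores move by at most 1 per step. Hence $m_t\ge-\Delta$ always, and (2) holds at all times.

*First phase.* Let $t_1\le\infty$ be the first time with $m_t>-5$. We claim that $\zeta_t\in[-2.5,-1.5]$ for $t\le t_1$. Initially $\zeta_0=-2$. If the claim holds at a time $t<t_1$, then $P_t,H_t\in[0.99\epsilon,1.01\epsilon]$, and (2) gives
$$\Bigl|\frac{s_{t+1}-s_t}{\epsilon\tau_t}-(\zeta_t+1)(\zeta_t+2)\Bigr|\le0.14.$$
The increment is therefore negative for $\zeta_t\in[-1.6,-1.5]$ and positive for $\zeta_t\in[-2.5,-2.4]$. Also $|\zeta_{t+1}-\zeta_t|\le\omega\tau_t\epsilon<0.1$. This proves the claim. In particular, $A_t\ge0.4\epsilon$ for $t<t_1$.

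Let $\Gamma_t=s_t-v_t$, so that $\Gamma_0=0$. During this phase, $\Gamma_t\ge0$ implies $\zeta_t-\zeta(v_t)\ge\min\{\omega\Gamma_t,1/2\}$. By (2), $\Gamma_t$ stays nonnegative, so $v_t\le s_t<-5$. If $t_1=\infty$, we are done.

Otherwise, put $X_t=\omega\Gamma_t+n^{-13}$ and $q_t=0.4\,\omega\epsilon\tau_t\le1$. For $t<t_1$, (2) gives
$$X_{t+1}\ge X_t+q_t\min\{X_t,1/2\}.$$
The driver gains at most $11\epsilon\tau_t$ per step in this phase, so $\sum_{t<t_1}q_t\ge\omega(\Delta-5)/30$. Since $\log(1+q_t)\ge q_t/2$, the steps with $X_t<1/2$ account for at most $26\log n+1$ of this sum. Each remaining step adds at least $q_t/2$ to $X_t$. Thus
$$\Gamma_{t_1}\ge\frac{\Delta-5}{60}-\frac{13\log n+2}{\omega}.\tag{3}$$
By choosing $C_0$, we can make the right side exceed any universal constant.

*Second phase.* It remains to show that the unseen atoms never return. Define
$$b(\zeta)=\frac{(1-3\zeta)_+}{1+\zeta^2},\qquad U(s)=\int_s^\infty b(\zeta(s'))\,ds'.$$
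Then $U\ge0$, $U(s_{t_1})\le C$, and $U'$ is $C\omega$-Lipschitz. For $|\zeta|\le3$, we have $(1+3\zeta)b(\zeta)\ge-8$, because $1-9\zeta^2\ge-8(1+\zeta^2)$.

While $v_t\le-11$, we have $\zeta(v_t)=-3$, so (2) gives
$$\begin{aligned}
v_{t+1}-v_t&=\tau_t\bigl[-8P_t+(1-3\zeta_t)H_t\bigr]\\
&\le\tau_t\,b(\zeta_t)\bigl[(1+3\zeta_t)P_t+(1+\zeta_t^2)H_t\bigr]\le b(\zeta_t)(s_{t+1}-s_t).
\end{aligned}$$
Consequently, $v_t+U(s_t)$ increases in one step by at most
$$C\omega(s_{t+1}-s_t)^2\le C\omega(23\theta r_t)^2\le C'r_t^2.$$
By Proposition 1, these increases have a universally bounded sum. There is thus a universal $C_1$, independent of $C_0$, such that $v_{t+1}\le v_{t_1}+C_1$ whenever $v_{t_1},\dots,v_t\le-11$.

Choose $C_0$ so that (3) is at least $C_1+6$. Then $v_{t_1}\le-11-C_1$, and induction gives $v_t\le-11$ for all $t\ge t_1$. Hence $\operatorname{err}(f_t)\ge\epsilon/2$ at all times. ∎

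### B.4 Amplification under greedy selection

The remaining instances use scalar embeddings on $\mathbb R^2$. Give each atom $x$ a distinct second coordinate $\xi_x\in(0,1]$. Choose tent functions $q_x$ of height one, centered at $\xi_x$, with disjoint supports in $(0,\infty)$.

We specify an embedding by one *profile* $\psi_x:\mathbb R\to[-1,1]$ for each atom. Set $\iota(s,\xi)=\sum_xq_x(\xi)\psi_x(s)$ for $\xi\ge0$, and extend $\iota$ to an odd function. It is $L$-Lipschitz in $s$ if the profiles are.

Each class consists of an embedding $\iota^*$ and a family $\iota^{l,b}$. The embedding $\iota^*$ has the same constant profile on all atoms and certifies the margin. In $\iota^{l,b}$, the driver profiles depend only on $l$. Hard atom $i$ starts at score $-1$ and has profile
$$\alpha(s)+\delta b_i,\qquad\text{where }\alpha(s)=\min\{L(s+1)_+,\bar\alpha\},\quad\delta=1-\bar\alpha,\quad 0<\bar\alpha<1.$$
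The vector $b$ ranges over either (I) the Euclidean unit ball of $\mathbb R^N$ or (II) the standard basis. In both cases, the part depending on $b$ has Rademacher complexity at most $1/\sqrt m$, because $\sum_xq_x(\xi)^2\le1$.

Suppose that $n_h\ge1$ hard atoms are seen, each once. Let $\mathbf g$ be the vector of hard weights, $s_i$ the hard scores, and $S_l$ the contribution of the drivers to $a_t(\iota^{l,b})$. Then
$$a_t(\iota^{l,b})=S_l+\sum_i\mathbf g_i\alpha(s_i)+\delta\langle b,\mathbf g\rangle.\tag{4}$$
Call a step *regular* if it uses some $\iota^{l,b}$ with $a_t>0$ and with $b$ maximizing $\langle b,\mathbf g\rangle$.

The middle term of (4) is nonnegative, and $|\langle b,\mathbf g\rangle|\le\max_{b'}\langle b',\mathbf g\rangle$. Suppose that $\max_lS_l>\max_l(-S_l)$. Then every maximizer of $|a_t(\iota^{l,b})|$ gives a regular step whose index $l$ maximizes $S_l$.

**Lemma D.** Suppose all steps before time $t$ are regular. In case (II), suppose also that their learning rates are at most $1/n$. Then the unseen hard atoms still have score $-1$, and no seen hard score has decreased. For any fixed $m_*$, all seen hard scores are at least $m_*$ once
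$$R_t\ge\frac{\log n_h}{2L}+C\quad\text{in case (I)},\qquad R_t\ge\frac{\log n}{L}+C\quad\text{in case (II)}.$$
Here $C$ depends only on $L,\bar\alpha,m_*$ and an upper bound on $\mathcal L_0$.

*Proof.* A regular step adds $r_t(\alpha(s_i)+\delta b_i)$ to $s_i$. The maximizing $b$ is nonnegative and vanishes on unseen atoms. Since $\alpha(-1)=0$, the first two claims follow.

Put $u_i=s_i+1$ for the seen atoms. In case (I), symmetry gives $b_i=n_h^{-1/2}$. Hence $u_i\ge\delta/\sqrt{n_h}$ once the path length reaches 1.

In case (II), $b$ selects a seen atom of lowest score. As long as some $u_i<1/n$, each step adds $\delta r_t\le1/n$ to such an atom through the term $\delta b_i$. These additions total at most $2/n$ per atom. Hence all $u_i\ge1/n$ once the path length exceeds $2/\delta$.

From then on, while $Lu_i<\bar\alpha$, each step multiplies $u_i$ by at least $1+Lr_t\ge\exp(Lr_t-L^2r_t^2/2)$. The sum of the $r_t^2$ is bounded by Proposition 1. Once $Lu_i\ge\bar\alpha$, each step adds at least $\bar\alpha r_t$. These estimates give the stated path lengths. ∎

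### B.5 Bounded inputs

**Proof of Theorem 3.** Let $\beta=\sqrt{7\theta}\le1/10$, $\mu=\beta-\beta^2$ and $\lambda=\beta+8\beta^2$. The *deficit* of an atom is the negative of its score.

*The instance.* Choose $D_0>0$ with $g(-D_0)\ge1-\beta^2/4$. Then choose $D_1$ with
$$\beta^2D_1\ge\beta(D_0+3)+\log(1/\beta).\tag{5}$$
Set $D_j=(1+\mu)^{j-1}D_1$ for $j\ge1$, so that $D_{j+1}\ge D_j+1$. Let $k$ be the least index with $D_k\ge\log n$.

There are $k$ drivers, all starting at deficit $D_1$. Their masses $p_j$ are defined backwards from $j=k$ by
$$p_j=\gamma_j+\beta Q_j,\qquad Q_j=\sum_{i>j}p_i,\qquad\gamma_j=(1+\lambda)^{-(j-1)}\gamma_1.$$
The hard set has mass $\epsilon=p_k/4$, and $\gamma_1$ is chosen to make the total mass one. Solving the recursion gives $Q_j=\sum_{i>j}(1+\beta)^{i-j-1}\gamma_i\le\gamma_j/(\lambda-\beta)$. Therefore
$$Q_j\le\frac{\gamma_j}{8\beta^2},\qquad p_j\le\frac{\gamma_j}{4\beta},\qquad Q_{j-1}\le\frac{\gamma_j}{4\beta^2}.\tag{6}$$
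In particular, $\gamma_1\ge\beta^2$. We also have $(1+\mu)^{k-1}\le\log n$, $1+\lambda\le(1+\mu)^{\lambda/\mu}$ and $\lambda/\mu\le1+10\beta$. Hence
$$\epsilon=\frac{\gamma_k}4\ge\frac{\beta^2}4(\log n)^{-1-10\beta}\ge\frac{\beta^2}4(\log n)^{-1-27\sqrt\theta}.$$

For a deficit $d$ and $1\le l\le k$, define
$$\chi_0(d)=\min\{1,(D_0+1-d)_+\},\qquad\chi_l(d)=\min\{1,(d-D_0)_+,(D_{l+1}-d)_+\}.$$
The embedding $\iota^{0,b}$ has profile $\chi_0(d)$ on every driver. For $l\ge1$, the profile of $\iota^{l,b}$ on driver $i$ is
$$0\ \text{ if }i<l,\qquad\tfrac12\ \text{ if }i=l,\qquad-\tfrac\beta2\chi_l(d)\ \text{ if }i>l.$$
For the hard atoms, use case (I) with $L=1$ and $\bar\alpha=1/2$. The profile of $\iota^*$ is $\theta$.

Since $\chi_l$ is nondecreasing in $l\ge1$, the profiles have universally bounded variation in $l$. Lemma C gives $V\le C$. We may take $\Lambda=D_1+1$.

By Chernoff's bound, for large $n$ the following hold together with probability at least $1-1/n$:

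- No hard atom is repeated.
- We have $1\le n_h\le2\epsilon n$.
- The empirical mass of each driver has relative error at most $\beta^2/4$.

On this event, a driver $i$ with deficit above $D_0$ has weight $W_i$ satisfying
$$|W_i-p_i|\le\beta^2p_i/2.\tag{7}$$
By Lemma D, it suffices to prove that every greedy step is regular.

We show by induction that the run passes through stages $j=1,\dots,k$, possibly staying in one forever. In stage $j$:

- Drivers $i<j$ have deficit at most $D_0$.
- Driver $j$ has deficit above $D_0$, and began the stage with deficit at least $D_j-\beta$.
- Drivers $i>j$ share a deficit in $[D_j-\beta,D_{j+1}]$.

These conditions hold initially with $j=1$.

*Selection in stage $j$.* We have $S_0\ge\sum_{i<j}W_i$. For $l>j$, the function $\chi_l$ equals one on the drivers $i>l$. By (6) and (7),
$$|2S_l-\gamma_l|\le\tfrac{\beta^2}2(p_l+\beta Q_l)\le\beta^2p_l\le\beta\gamma_l/4.$$
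The same computation with $\chi_j\le1$ gives $2S_j\ge(1-\beta/4)\gamma_j$. Since $(1+\beta/4)/(1+\lambda)<1-\beta/4$, we obtain $0<S_l<S_j$ for $l>j$.

For $1\le l<j$, we have $S_l\le W_l/2<S_0$. Moreover, $\chi_l$ vanishes on the drivers $i<j$ and is at most $\beta$ on the drivers $i>j$. Thus
$$-2S_l\le\beta W_j+\beta^2\sum_{i>j}W_i\le\Bigl(1+\frac{\beta^2}2\Bigr)\frac{3\gamma_j}8<2S_j.$$
Therefore $S^*=\max\{S_0,S_j\}$ exceeds $|S_l|$ for every $l\notin\{0,j\}$.

We next exclude $\iota^*$. By (6), (7) and $S_j\ge\gamma_j/4$, the total driver weight is at most $S_0+\gamma_j/(2\beta^2)\le3S^*/\beta^2$. The total hard weight is at most $2\epsilon\le W_k$. Hence
$$S^*\ge\beta^2G_t/6>\theta G_t=a_t(\iota^*).$$
By (4), the step is regular and has $l\in\{0,j\}$.

*Passing to the next stage.* Neither kind of step increases the deficit of a driver $i\le j$. A step with $l=0$ leaves the drivers $i>j$ fixed. A step with $l=j$ changes their distance $u=D_{j+1}-d$ to
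$$u-\tfrac\beta2r_t\min\{1,u\}>0.$$
The stage conditions thus persist until driver $j$ reaches deficit at most $D_0$.

While its deficit is at least $D_0+1$, driver $j$ moves only in steps with $l=j$, by $r_t/2$ each time. When the stage ends, these steps therefore have total length at least $2(D_j-D_0-2)$.

Define $\Psi(u)=\log u$ for $u\le1$ and $\Psi(u)=u-1$ for $u\ge1$. This function is concave with derivative $1/\min\{1,u\}$, so each such step lowers $\Psi(u)$ by at least $\beta r_t/2$. At the start of the stage, $\Psi(u)\le\mu D_j$. At its end, (5) gives
$$\Psi(u)\le\mu D_j-\beta(D_j-D_0-2)\le\log\beta.$$
Thus $u\le\beta$, which establishes the conditions for stage $j+1$ when $j<k$.

*After stage $k$.* The path length is now at least $2(\log n-D_0-2)$. For large $n$, Lemma D gives $\alpha=1/2$ on all seen hard atoms. All drivers have deficit at most $D_0$. So $S_0$ is their total weight, and $0<S_l=W_l/2<S_0$ for $l\ge1$.

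The best $\iota^{0,b}$ then has $a_t\ge G_t/2>\theta G_t$. The step is regular and preserves these conditions. This completes the induction, and $\operatorname{err}(f_t)\ge\epsilon/2$ for all $t$. ∎

**Proof of Corollary 1.** Use the same instance with case (II), so that $|\mathcal F|=(k+1)N+1\le n^4$. The proof above gives (i), since $2(\log n-D_0-2)\ge\log n+C$ for large $n$.

For (ii), let $T=\lceil n^{2/5}\rceil$. The margin and Proposition 1 give $\min_{t<T}G_t^2\le8\mathcal L_0/(7\theta^2T)$. Each layer has the form $z\mapsto z+a\,\iota(z)w$ with $|a|\le1$, and is 2-Lipschitz in the score. Rounding all $T$ coefficients to a grid of mesh $2^{-T-1}$ changes the predictor by at most $1/2$.

This gives a cover of log-cardinality $O(T\log|\mathcal F|+T^2)=O(T^2)$. Lemma A bounds the error by $O(T^{-1/2}+T^2/n)=O(n^{-1/5})$. ∎

### B.6 Bounded losses

**Proof of Theorem 4.** Let $\kappa''=(\kappa+\kappa')/2$. Since $g(m)/\ell(m)\to1$ as $m\to\infty$, we can choose $m_*\ge\kappa'/L$ with $\kappa'g\ge\kappa''\ell$ on $[m_*,\infty)$.

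The hard set has mass $\epsilon=c_0n^{-\kappa'/(\kappa'+2L)}$, where $c_0\le1/4$ is chosen below. There is one driver, with mass $1-\epsilon$ and initial score $m_*$. There is one index $l$, for which the driver's profile is the constant $\kappa'$. Use case (I) with $\bar\alpha=\kappa'$, and give $\iota^*$ the profile $\kappa$. The instance has margin $\kappa$, $V\le C$ and $\Lambda=m_*+2$.

For large $n$, with probability at least $1-1/n$, no hard atom is repeated and $1\le n_h\le2\epsilon n$. We work on this event.

Suppose all steps before time $t$ are regular. Then the driver has score $m_*+\kappa'R_t$. Split $\mathcal L_t=\mathcal L^{\rm dr}+\mathcal L^{\rm h}$ into the driver and hard contributions, and let $a=\max_ba_t(\iota^{l,b})$.

If the seen hard scores are at least $m_*$, then (4) gives $a\ge\kappa''\mathcal L_t$.

Otherwise, Lemma D gives $R_t\le(\log n_h)/(2L)+C$, and hence
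$$\mathcal L^{\rm dr}\ge c_1n_h^{-\kappa'/(2L)}.$$
The constant $c_1$ does not depend on $c_0$, because $\mathcal L_0\le2$. Also $\mathcal L^{\rm h}\le2n_h/n$, so
$$\frac{\mathcal L^{\rm h}}{\mathcal L^{\rm dr}}\le\frac{2\,n_h^{1+\kappa'/(2L)}}{c_1n}\le\frac2{c_1}(2c_0)^{1+\kappa'/(2L)}.$$
Choose $c_0$ so that this is at most $\kappa''/\kappa-1$. Then $a\ge\kappa''\mathcal L^{\rm dr}\ge\kappa\mathcal L_t$.

In both cases, $a\ge\kappa\mathcal L_t>\kappa G_t=a_t(\iota^*)$, so step $t$ is regular. By induction, every step is regular and satisfies $a_t\ge\kappa\mathcal L_t$. No score ever falls below $-1$, which bounds the losses by $\ell(-1)$. The unseen hard atoms stay at score $-1$, so $\operatorname{err}(f_t)\ge\epsilon/2$ for all $t$. ∎
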